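# Harmonic Majorants and the Duality Gap in Finite-horizon Optimal Stopping of One-dimensional Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over an infinite horizon, optimal stopping of a one-dimensional diffusion is in strong duality with a linear program over harmonic majorants of the reward. Over a finite horizon the corresponding program uses space-time harmonic majorants, and its value is the price of the cheapest European claim that dominates the American one. We bound the resulting duality gap. For every regular time-homogeneous diffusion with natural boundaries, every constant non-negative discount rate and every non-negative Borel reward depending only on the state, the value of the program is at most 39 times the optimal stopping value. This holds at every horizon and initial position, even when only generalized convex majorants are allowed. The best constant is not determined, but it exceeds 3.83. When both values are averaged over an exponentially distributed horizon, the best constant is exactly $e$. The lower bounds come from sticky Brownian motions. Consequences are given for model-free pricing and for Skorokhod embedding in bounded time.

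**Keywords.** optimal stopping, linear programming, duality gap, harmonic majorant, convex order, one-dimensional diffusion

**MSC Classification.** Primary: 60G40 Secondary: 60J60, 91G20

## 1 Introduction

This paper examines how much of the linear programming (LP) duality for optimal stopping of one-dimensional diffusions survives when the horizon is finite. We show that equality can fail, but that it always holds up to a factor which does not depend on the diffusion, the reward, the discount rate or the horizon.

Let $X$ be a regular, conservative, time-homogeneous diffusion on an open interval $I=(x_l,x_r)$, with $X(0)=x$. We assume throughout that both boundaries are natural. The speed measure may have atoms. Let $\alpha\ge 0$ be a discount rate and let $g:I\to[0,\infty)$ be a Borel function. The value function is

$$V(T,x)=\sup_{\tau\le T}E_x\left[e^{-\alpha\tau}g(X(\tau))\right]. \tag{1.1}$$

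For $\alpha>0$, let $\phi$ and $\psi$ be the positive decreasing and increasing $\alpha$-harmonic functions. For $\alpha=0$, let $\phi=1$ and let $\psi$ be a scale function.

Helmes and Stockbridge [9] treat the discounted problem with $T=\infty$. Under mild conditions on $g$, they prove that the value at $x$ is the minimum of $h(x)$ over the functions $h=c_1\phi+c_2\psi$ that majorize $g$. Thus one harmonic function, chosen for the given initial position, can replace the least superharmonic majorant. Closely related descriptions are due to Beibel and Lerche [4] and to Dayanik and Karatzas [8].

For $T<\infty$, write $S_\theta f(y)=E_y[e^{-\alpha\theta}f(X(\theta))]$. The function $(\theta,y)\mapsto S_\theta f(y)$ is space-time harmonic, so the analogue of the program in [9] is

$$\begin{cases}\text{Minimize} & S_Tf(x)\\ \text{Subject to} & S_\theta f\ge g,\quad 0\le\theta\le T,\\ & f\ge0\ \text{Borel}.\end{cases} \tag{1.2}$$

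Denote its value by $V_{eu}(T,x)$. We also use the restricted program

$$\begin{cases}\text{Minimize} & S_Tf(x)\\ \text{Subject to} & f\ge g,\\ & f/\phi\ \text{is a convex function of}\ \psi/\phi,\end{cases} \tag{1.3}$$

whose value is denoted by $V_{cx}(T,x)$. The constraints of (1.3) do not involve time.

Christensen [5] introduced (1.2) as a method for pricing American options and found its bounds to be accurate in numerical examples. In the Black–Scholes model, Jourdain and Martini [12] construct rewards for which it is exact, and their results also show that not every American claim is represented by a European one. Christensen, Kallsen and Lenga [6] call a solution of (1.2) a cheapest dominating European option and give a sufficient condition for exactness. They point out that [5] leaves the size of the gap open. In dimension two and higher, Moriarty [16] shows that global harmonic majorants can overestimate the value by an arbitrary factor. We know of no earlier bound on the finite-horizon gap that is uniform over rewards, even for Brownian motion.

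Our main result, Theorem 4.8, is that under the assumptions above

$$V(T,x)\le V_{eu}(T,x)\le V_{cx}(T,x)\le 39\,V(T,x). \tag{1.4}$$

The number 39 cannot be replaced by 3.83, even in the bound for $V_{eu}$. We also prove that, for every $\lambda>0$,

$$\int_0^\infty e^{-\lambda T}V_{cx}(T,x)\,dT\le e\int_0^\infty e^{-\lambda T}V(T,x)\,dT. \tag{1.5}$$

Here $e$ is the best constant over our class of diffusions, for $V_{eu}$ as well as for $V_{cx}$.

Inequality (1.4) bears on two other questions. Suppose $\alpha=0$ and $X$ is in natural scale. Hobson and Neuberger [10] study the largest price of an American claim among models that match given European prices. It follows from (1.4) that no martingale with the same time-$T$ law as $X$ prices the claim $g$ at more than 39 times its price under $X$. Next, being smaller than the law of $X(T)$ in convex order is necessary, but not sufficient, for a law to be embeddable in $X$ by time $T$; see Ankirchner, Hobson and Strack [1]. It follows from (1.4) that a fraction $1/39$ of every such law can be embedded.

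Section 2 proves weak duality and reduces the upper bounds to birth and death chains. Section 3 compares different horizons and proves (1.5). Section 4 proves (1.4) by analyzing the excursions from the initial position. Section 5 obtains the lower bounds, using the last-arrival game of Wästlund [20] for the fixed horizon.

## 2 Weak Duality and the Auxiliary LP

### 2.1 Weak Duality

Because the boundaries are natural, $e^{-\alpha t}\phi(X(t))$ and $e^{-\alpha t}\psi(X(t))$ are martingales. See [15] for $\alpha=0$ and [19] for $\alpha>0$.

**Theorem 2.1 (Weak Duality)** *We have $V\le V_{eu}\le V_{cx}$, and all three are non-decreasing in $T$.*

*Proof.* If $f$ is feasible for (1.2) and $\tau\le T$, the strong Markov property gives

$$S_Tf(x)=E_x\left[e^{-\alpha\tau}S_{T-\tau}f(X(\tau))\right]\ge E_x\left[e^{-\alpha\tau}g(X(\tau))\right].$$

If $f$ is feasible for (1.3), it is a supremum of functions $h=c_1\phi+c_2\psi$, each satisfying $S_\theta h=h$. Hence $S_\theta f\ge f\ge g$, and $S_Tf$ is non-decreasing in $T$. Finally, if $f$ is feasible for (1.2) at horizon $T'>T$, then $S_{T'-T}f$ is feasible at horizon $T$ and has the same cost. $\square$

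### 2.2 The Auxiliary LP for a Chain

Let $\mathcal Y\subset\mathbb R$ be a finite set containing $0$, with least element $l<0$ and greatest element $r>0$. Put $\mathcal Y^\circ=\mathcal Y\setminus\{l,r\}$. Functions on $\mathcal Y$ are interpolated linearly. We write $D^\pm f$ for the one-sided slopes and $\Delta f=D^+f-D^-f$ on $\mathcal Y^\circ$. Sums involving $\Delta$ or $m$ run over $\mathcal Y^\circ$. If $u$ and $f$ vanish at $l$ and $r$, then

$$\sum u\,\Delta f=\sum f\,\Delta u. \tag{2.1}$$

Given $m:\mathcal Y^\circ\to(0,\infty)$, a *chain* is the Markov process $Y$ with generator $m^{-1}\Delta$, absorbed at $l$ and $r$. It starts at $0$ unless otherwise indicated. For a chain we define $V$ and $V_{cx}$ with $\alpha=0$, $\phi=1$ and $\psi(y)=y$.

Set $\mu(y)=P(Y(T)=y)$. Let $p_t(y)=P(Y(t)=y)/m(y)$ on $\mathcal Y^\circ$, let $p_t(l)=p_t(r)=0$, and put $G_t=\int_0^tp_s\,ds$. Then

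$$m\,\partial_tp_t=\Delta p_t,\qquad G_t(y)=E(Y(t)-y)^+-y^-,\qquad \Delta G_t=mp_t-\delta_0. \tag{2.2}$$

The function $V(\theta,y)$ is non-decreasing in $\theta$, and it is Lipschitz in $\theta$ because the jump rates are bounded. The inequality $V(\theta+t,y)\ge E_yV(\theta,Y(t))$ implies

$$m\,\partial_\theta V\ge\Delta V\qquad\text{for almost every }\theta. \tag{2.3}$$

By finite-dimensional LP duality, $V_{cx}(T,0)$ is the value of the auxiliary LP

$$\begin{cases}\text{Maximize} & \sum_{\mathcal Y}g\,\nu\\ \text{Subject to} & \sum_{\mathcal Y}f\,\nu\le\sum_{\mathcal Y}f\,\mu\quad\text{for all convex }f,\\ & \nu\ge0.\end{cases} \tag{2.4}$$

A feasible $\nu$ is a probability measure with mean zero. Its potential

$$\Gamma(y)=\sum_{u\in\mathcal Y}(u-y)^+\nu(u)-y^-$$

vanishes at $l$ and $r$ and satisfies

$$0\le\Gamma\le G_T,\qquad\Delta\Gamma=\nu-\delta_0,\qquad\sum_{\mathcal Y}f\,\nu=f(0)+\sum\Gamma\,\Delta f \tag{2.5}$$

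for every function $f$. The last identity holds because $f$ is the sum of an affine function and $\sum_y\Delta f(y)(\cdot-y)^+$.

### 2.3 From Chains to Diffusions

The following reduction uses the transformation in [8] and the time-change approximation of Stone [18].

**Proposition 2.2** *Fix $a,b,\theta\ge0$. Suppose that*

$$V_{cx}(T,x)\le aV(T,x)+b\int_0^{T+\theta}V(u,x)\,du \tag{2.6}$$

*holds with $x=0$ for every chain, every $T>0$ and every reward $g\ge0$ vanishing at $l$ and $r$. Then (2.6) holds in the setting of Section 1.*

*Proof.* We may assume that the right-hand side is finite. Change measure by the martingale $e^{-\alpha t}\phi(X(t))/\phi(x)$, use $\psi/\phi$ as the state variable and replace $g$ by $g/\phi$. This divides $V$ and $V_{cx}$ by $\phi(x)$. We may therefore suppose that $\alpha=0$, $x=0$ and $X$ is in natural scale.

Write $X(t)=B(\gamma(t))$. Here $B$ is a Brownian motion with local times $L^y_s$, and $\gamma$ is the inverse of the continuous, strictly increasing clock

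$$\Lambda(s)=\tfrac12\int L_s^y\,m(dy),$$

where the speed measure $m$ is normalized so that the generator is $d^2/(dm\,dy)$.

Choose increasing finite sets $F_k\subset I$ such that the points $(y,g(y))$, $y\in\bigcup F_k$, are dense in the graph of $g$. Put $g_k=g1_{F_k}$. Choose compact intervals $[l_k,r_k]\uparrow I$ containing $F_k\cup\{0\}$ in their interiors, and let $\rho_k$ be the exit time of $B$ from $(l_k,r_k)$.

Take a finite grid in $[l_k,r_k]$ containing $F_k\cup\{0,l_k,r_k\}$. Give each interior grid point the $m$-integral of its hat function as its mass, and let $\Lambda_k$ be the corresponding clock. Time-changing $B(\cdot\wedge\rho_k)$ by $\Lambda_k$ produces a chain $Y_k$. Since local time is jointly continuous, the grid can be chosen so fine that

$$P\Big(\sup_{s\le\rho_k}|\Lambda_k(s)-\Lambda(s)|\ge 1/k\Big)\le\frac{2^{-k}}{1+\max g_k}. \tag{2.7}$$

Let $V_k$ be the value function of $g_k$ for $Y_k$. A stopping time of $Y_k$ bounded by $u$ corresponds to a stopping time $\sigma\le\rho_k$ of $B$ with $\Lambda_k(\sigma)\le u$. Outside the event in (2.7) we have $\sigma\le\gamma(u+1/k)$. Hence

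$$V_k(u,0)\le V(u+1/k,0)+2^{-k}.$$

Put $T_k=T-1/k$. Since $\Lambda(\rho_k)\to\infty$, (2.7) also gives $Y_k(T_k)\to X(T)$ almost surely.

Apply the hypothesis at horizon $T_k$. It provides convex functions $f_k\ge g_k$ on $[l_k,r_k]$ such that $\limsup Ef_k(Y_k(T_k))$ is at most the right-hand side of (2.6). The law of $X(T)$ charges every open interval $U\subset I$ (see [11]), so $\inf_Uf_k$ stays bounded. A convex function is bounded at $y$ by the larger of its infima over two intervals on opposite sides of $y$. Thus the non-negative functions $f_k$ are locally bounded, and a subsequence converges locally uniformly to a convex function $f$.

We have $f\ge g$ on $\bigcup F_k$, and hence on $I$ by continuity of $f$ and the choice of the $F_k$. Fatou's lemma gives the required bound on $Ef(X(T))$. $\square$

## 3 Comparison of Horizons

**Theorem 3.1** *In the setting of Section 1, and for every chain with any reward $g\ge0$,*

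$$V_{cx}(T,x)\le\frac1\theta\int_0^{T+\theta}V(u,x)\,du,\qquad T,\theta>0. \tag{3.1}$$

*Proof.* By Proposition 2.2 it suffices to consider a chain. Let $\nu$ be feasible for (2.4). Use $g\le V$, (2.3), (2.5) and $\partial_uV\ge0$ to obtain, for almost every $u$,

$$\sum_{\mathcal Y}g\,\nu\le V(u,0)+\sum\Gamma\,\Delta V(u,\cdot)\le V(u,0)+\sum G_T\,m\,\partial_uV(u,\cdot).$$

Integrating over $0\le u\le\theta$ yields

$$\theta\sum_{\mathcal Y}g\,\nu\le\int_0^\theta V(u,0)\,du+\int_0^TE\,V(\theta,Y(t))\,dt.$$

The last integrand is at most $V(\theta+t,0)$. $\square$

**Corollary 3.2** *Under the assumptions of Theorem 3.1:*

*(a) $V_{cx}(T,x)\le(1+1/k)\,V((k+1)T,x)$ for every $k>0$;*

*(b) if $V(\cdot,x)\le M$ for a positive log-concave function $M$ on $(0,\infty)$, then $V_{cx}(T,x)\le eM(T)$;*

*(c) inequality (1.5) holds.*

*Proof.* For (a), take $\theta=kT$.

For (b), the function $H(t)=\int_0^tM$ is log-concave. With $\theta=H(T)/M(T)$ we have $H(T+\theta)\le eH(T)=e\theta M(T)$.

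For (c), put $H(t)=\int_0^tV(u,x)\,du$ and $\theta=1/\lambda$. The left-hand side of (1.5) is at most

$$\int_0^\infty\lambda e^{-\lambda T}H(T+1/\lambda)\,dT\le e\int_0^\infty\lambda e^{-\lambda t}H(t)\,dt=e\int_0^\infty e^{-\lambda t}V(t,x)\,dt.\qquad\square$$

Letting $k\to\infty$ in (a) gives $V_{cx}(T,x)\le V(\infty,x)$, which is the bound supplied by the strong duality of [9].

Theorem 3.1 does not by itself give (1.4). When the reward lies far from $x$, the value $V(T+\theta,x)$ can be much larger than $V(T,x)$ unless $\theta$ is small, and different parts of the reward call for different values of $\theta$.

## 4 Excursion Analysis and Duality at a Fixed Horizon

Until Section 4.4, fix a chain, a horizon $T>0$, a reward $g\ge0$ vanishing at $l$ and $r$, and a feasible $\nu$ for (2.4). We give the estimates for positive states. Those for negative states follow by reflection.

### 4.1 Excursions from the Initial Position

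Let $y_1$ be the least positive state and let $\tau_y$ be the hitting time of $y$. For $y\in\mathcal Y^\circ$ with $y>0$, define

$$C_y(t)=P_{y_1}(\tau_y\le t\mid\tau_y<\tau_0),\qquad M_y(t)=\int_0^tp_s(0)\,C_y(t-s)\,ds.$$

Both functions are zero for $t<0$. Jumps from $0$ to $y_1$ have mean intensity $p_s(0)/y_1$, and each starts an excursion that reaches $y$ with probability $y_1/y$. Thus $M_y(t)/y$ is the expected number of excursions that have reached $y$ by time $t$.

We use the following theorem of Barlow, Marshall and Proschan [2]: *if two finite measures on $\mathbb R$ have log-concave distribution functions, then so does their convolution.* This is their closure theorem for increasing hazard rates, after a reflection.

**Lemma 4.1**

*(a) $p_t(0)$ is non-increasing in $t$, and $C_y(t)$ is non-increasing in $y$.*

*(b) $C_y(t)$, $M_y(t)$ and $G_t(y)$ are log-concave in $t>0$.*

*(c) $G_{T-\theta}(y)/G_T(y)\le M_y(T-\theta)/M_y(T)$ for $0\le\theta\le T$.*

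*(d) Suppose $C_y(T)<1/2$ and put $\lambda(y)=p_T(y)/G_T(y)$. Then, for $0\le\theta\le T$,*

$$2-e^{\lambda(y)\theta}\le\frac{G_{T-\theta}(y)}{G_T(y)}\le e^{-\lambda(y)\theta},\qquad p_{T-\theta}(y)\ge\lambda(y)G_{T-\theta}(y). \tag{4.1}$$

*In particular, $\lambda(y)T\ge\log2$.*

*Proof.* By reversibility, $p_t(0)$ is a positive mixture of decaying exponentials. If $0<y'<y$, the strong Markov property writes the conditioned passage time to $y$ as the one to $y'$ plus an independent non-negative variable. This proves (a).

We next recall a classical fact about passage times [13, 14]. Suppose $k$ states lie strictly between $0$ and $y$. Let $\chi_s$ solve $\Delta\chi_s=sm\chi_s$ at those states, with $\chi_s(0)=0$ and $\chi_s(y_1)=y_1$. The Laplace transform of $dC_y$ at $s$ is $y/\chi_s(y)$. Now $\chi_s(y)$ is a polynomial of degree $k$ in $s$, and its zeros are the $k$ negative eigenvalues of the generator killed at $0$ and $y$. Hence $C_y$ is the distribution function of a sum of $k$ independent exponential variables. It is therefore log-concave, and it has a log-concave density when $k\ge1$.

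Again by reversibility, the function

$$K_y(t)=\frac1{y\,m(y)}\int_0^tP_y(Y(s)=y,\ s<\tau_0)\,ds$$

is concave. Splitting the time spent at $y$ among the excursions gives

$$G_t(y)=\int_0^tM_y(t-s)\,dK_y(s). \tag{4.2}$$

The functions $G_t(0)$, $C_y(t)$ and $K_y(t)$ are bounded and log-concave, so the closure theorem proves (b).

Log-concavity gives $M_y(T-\theta-s)\,M_y(T)\le M_y(T-s)\,M_y(T-\theta)$ for $s\ge0$. Integrating against $dK_y(s)$ proves (c).

In (d), the upper bound and the last inequality in (4.1) follow from (b). For the lower bound, note that $y>y_1$, so $C_y$ has a log-concave density $c$. Put

$$\kappa=c(T)/C_y(T),\qquad\kappa'=-c'(T)/c(T).$$

If $\kappa'>0$, log-concavity gives $1-C_y(T)\le c(T)/\kappa'$. Since $C_y(T)<1/2$, it follows in all cases that $\kappa'\le\kappa$. Thus $e^{\kappa t}c(t)$ is non-decreasing for $t\le T$. Log-concavity of $C_y$ also gives $c\ge\kappa C_y$ on $(0,T]$.

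By (4.2), $p_t(y)$ is the convolution of $c$ with a positive measure on $[0,\infty)$. Hence $e^{\kappa t}p_t(y)$ is non-decreasing on $[0,T]$, and $\lambda(y)\ge\kappa$. Therefore $p_{T-\theta}(y)\le e^{\lambda(y)\theta}p_T(y)$. Integration gives the lower bound in (4.1). The final assertion is the case $\theta=T$. $\square$

**Lemma 4.2** *For $y\in\mathcal Y^\circ$ with $y>0$,*

$$\sum_{u\ge y}u\,\nu(u)\le eM_y(T). \tag{4.3}$$

*Proof.* Consider the reward $u1_{\{u\ge y\}}$. It can be collected only during an excursion that has reached $y$. From the time such an excursion reaches $y$, the expected reward collected before it returns to $0$ is at most $y$, by the martingale property. The value at horizon $t$ is therefore at most $M_y(t)$. Apply Corollary 3.2(b). $\square$

Now put

$$v=V(T,0),\qquad\tilde g=(g-v)^+,$$

so that $\tilde g$ vanishes at $l$, $0$ and $r$. For $y\ge0$ let

$$W_+(\theta,y)=\sup_{\tau\le\theta}E_y\,\tilde g(Y(\tau\wedge\tau_0)),$$

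and define

$$w_+(\theta)=\frac{W_+(\theta,y_1)}{y_1},\qquad v_+=\int_0^Tp_{T-\theta}(0)\,w_+(\theta)\,d\theta.$$

Define $W_-$, $w_-$ and $v_-$ in the same way on the negative side. Then $v_++v_-$ is the expected total reward when $\tilde g$ may be collected once in every excursion. The next proof adapts the threshold argument of Samuel-Cahn [17].

**Lemma 4.3** *We have $v_++v_-\le v$.*

*Proof.* In each excursion starting before $T$, take the first time $t$ at which $W_\pm(T-t,Y(t))=\tilde g(Y(t))$. This time is optimal for $W_\pm$. Let $\sigma_1<\sigma_2<\cdots$ be those of these times at which $\tilde g>0$. Terms corresponding to times that do not exist are read as zero. Then

$$v_++v_-=E\sum_k\tilde g(Y(\sigma_k)).$$

Let $\pi$ be the probability that $\sigma_1$ exists. We have $\pi<1$, since $Y$ may remain at $0$ until $T$. Stopping at $\sigma_1$ shows that

$$v\ge E\,\tilde g(Y(\sigma_1))+\pi v.$$

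Any later term requires a return to $0$. Since $w_\pm$ are non-decreasing, the strong Markov property at that return gives

$$E\sum_{k\ge2}\tilde g(Y(\sigma_k))\le\pi(v_++v_-).$$

Thus $(1-\pi)(v_++v_-)\le(1-\pi)v$. $\square$

It remains to bound $\sum_{y>0}\tilde g\,\nu$ by a multiple of $v_+$. This sum is zero if $y_1=r$. Otherwise let $z$ be the largest positive state in $\mathcal Y^\circ$ with $C_z(T)\ge1/2$. It exists because $C_{y_1}(T)=1$. We call the states in $(0,z]$ *near* and those in $(z,r)$ *far*.

### 4.2 The Near States

**Proposition 4.4** *We have*

$$\sum_{0<y\le z}\tilde g(y)\nu(y)\le e\Big(4+\frac1{\log2}\Big)v_+\le14.8\,v_+.$$

*Proof.* Define $d(y)\ge0$ on the near states by

$$\sum_{0<u\le y}d(u)=\max_{0<u\le y}\frac{\tilde g(u)}u.$$

By Lemma 4.2,

$$\sum_{0<y\le z}\tilde g(y)\nu(y)\le\sum_{0<y\le z}d(y)\sum_{u\ge y}u\,\nu(u)\le e\sum_{0<y\le z}d(y)M_y(T). \tag{4.4}$$

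Let $t_y=\min\{t\ge0:C_y(t)\ge1/4\}$ and $a_y=T-t_y$, so that $a_y>0$. If $t_y>0$, then $C_y(t_y)=1/4$ and $C_y(T)\ge1/2$. Log-concavity then gives

$$C_y(t)\le\tfrac14\,2^{-(t_y-t)/a_y},\qquad t\le t_y.$$

Since $p_s(0)$ is non-increasing, we obtain in all cases

$$M_y(T)\le G_{a_y}(0)+p_{a_y}(0)\int_0^{t_y}C_y(t)\,dt\le\Big(1+\frac1{4\log2}\Big)G_{a_y}(0). \tag{4.5}$$

Stopping an excursion at $u$ shows that $w_+(\theta)\ge C_u(\theta)\tilde g(u)/u$. As $t_y$ is non-decreasing in $y$, it follows that

$$w_+(\theta)\ge\tfrac14\sum_{0<y\le z}d(y)1_{\{t_y\le\theta\}}.$$

Hence $v_+\ge\frac14\sum_{0<y\le z}d(y)G_{a_y}(0)$. Combine this with (4.4) and (4.5). $\square$

### 4.3 The Far States

Define $W$ in the same way as $W_+$, but with reward $\tilde g1_{(z,r)}$, and set $W(\theta,y)=0$ for $y\le0$. Put $w(\theta)=W(\theta,y_1)/y_1$. The function $W$ is non-decreasing and Lipschitz in $\theta$ and vanishes at $l$ and $r$. As in (2.3), and since $w\le w_+$,

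$$m\,\partial_\theta W\ge\Delta W-w(\theta)\delta_0,\qquad\int_0^Tp_{T-\theta}(0)\,w(\theta)\,d\theta\le v_+. \tag{4.6}$$

We test (4.6) against two functions. The first test replaces $\nu$ by $\mu$, at the cost of an extra amount of time that depends on the state. The second shows that this extra time changes the value by at most a constant factor.

Put $R_\theta=G_T-G_{T-\theta}$. At each state of $\mathcal Y^\circ$ it increases strictly from $0$ to $G_T$ as $\theta$ runs over $[0,T]$. The comparison of potentials in the next lemma is in the spirit of the obstacle problem for Root's embedding [7].

**Lemma 4.5** *Let $0\le A\le G_T$ on $\mathcal Y$, and define $\theta(y)$ on $\mathcal Y^\circ$ by $R_{\theta(y)}(y)=A(y)$. Then*

$$\sum_yW(\theta(y),y)\,\big(\Delta A(y)-\mu(y)\big)\le\int_0^{\theta(0)}p_{T-\theta}(0)\,w(\theta)\,d\theta. \tag{4.7}$$

*Proof.* Let $Q(\theta,y)=(A(y)-R_\theta(y))^+$. By (2.1) we may define

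$$J(\theta)=\sum W\,\Delta Q=\sum Q\,\Delta W.$$

Then $J(T)=0$ and $J(0)=\sum W(0,\cdot)\,\Delta A$.

Every function $u$ satisfies $\Delta(u^+)\ge1_{\{u>0\}}\Delta u$. Hence (2.2) gives

$$\Delta Q\ge1_{\{\theta<\theta(y)\}}\,(\Delta A-\mu+mp_{T-\theta}),\qquad\partial_\theta Q=-1_{\{\theta<\theta(y)\}}\,p_{T-\theta}.$$

Now use $\partial_\theta W\ge0$ and (4.6). The terms containing $mp_{T-\theta}\,\partial_\theta W$ cancel, so for almost every $\theta$,

$$\begin{aligned}J'(\theta)&=\sum\partial_\theta W\,\Delta Q+\sum\partial_\theta Q\,\Delta W\\&\ge\sum_y1_{\{\theta<\theta(y)\}}\,\partial_\theta W\,(\Delta A-\mu)-1_{\{\theta<\theta(0)\}}\,p_{T-\theta}(0)\,w(\theta).\end{aligned}$$

Integration over $[0,T]$ gives (4.7), with the additional non-negative term $\sum W(0,\cdot)\,\mu$ on its left-hand side. $\square$

**Lemma 4.6** *With $\lambda(y)$ as in Lemma 4.1(d),*

$$\sum_{z<y<r}\mu(y)\,W\Big(\frac1{4\lambda(y)},y\Big)\le\frac{16}5\,v_+.$$

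*Proof.* For $0<\theta\le T$ define

$$q(\theta,y)=\Big(p_{T-\theta}(y)-\frac{G_{T-\theta}(y)}{4\theta}\Big)^+.$$

By (2.2), at interior states $y>0$ and for almost every $\theta$,

$$m\,\partial_\theta q\ge-\Delta q+1_{\{q>0\}}\,\frac{m\,G_{T-\theta}}{4\theta^2}.$$

Together with (2.1) and (4.6), this gives

$$\frac d{d\theta}\sum mqW\ge\sum1_{\{q>0\}}\,\frac{m\,G_{T-\theta}}{4\theta^2}\,W-p_{T-\theta}(0)\,w(\theta).$$

The sum $\sum mqW$ is non-negative, and at $\theta=T$ it equals $W(T,0)=0$. Therefore

$$\sum_ym(y)\int_0^T1_{\{q(\theta,y)>0\}}\,\frac{G_{T-\theta}(y)}{4\theta^2}\,W(\theta,y)\,d\theta\le v_+. \tag{4.8}$$

Let $y$ be far and write $\lambda=\lambda(y)$. By Lemma 4.1(d), the interval $1/(4\lambda)<\theta<(\log2)/\lambda$ lies in $(0,T)$, and $q(\theta,y)>0$ on it. Use the lower bound in (4.1), the monotonicity of $W$ and the identity $m(y)G_T(y)\lambda=\mu(y)$. The term of (4.8) belonging to $y$ is then at least

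$$\mu(y)\,W\Big(\frac1{4\lambda},y\Big)\cdot\frac14\int_{1/4}^{\log2}\frac{2-e^u}{u^2}\,du.$$

On $[0,\log2]$ we have $e^u\le1+u+0.64u^2$. The integral is thus at least

$$4-\frac1{\log2}-\log(4\log2)-0.64\Big(\log2-\frac14\Big)=1.2539\ldots>\frac54.\qquad\square$$

**Proposition 4.7** *We have $\sum_{y>z}\tilde g(y)\nu(y)\le22.5\,v_+$.*

*Proof.* Put $\beta=1-e^{-1/4}$ and define $\theta_*$ by $R_{\theta_*}(z)=\beta\Gamma(z)$. We apply Lemma 4.5 to

$$A(y)=\begin{cases}R_{\theta_*}(y), & y\le z,\\ \beta\Gamma(y), & y\ge z.\end{cases}$$

Here $\theta(y)=\theta_*$ for $y\le z$. For far $y$, (4.1) gives

$$R_{1/(4\lambda(y))}(y)\ge\beta G_T(y)\ge A(y),$$

so $\theta(y)\le1/(4\lambda(y))$.

Write $Y_*=Y(T-\theta_*)$. From (2.2) and (2.5),

$$\Delta A(y)-\mu(y)=\begin{cases}-P(Y_*=y), & 0<y<z,\\ \mu((z,r])-\beta\nu((z,r])-P(Y_*\ge z), & y=z,\\ \beta\nu(y)-\mu(y), & z<y<r.\end{cases}$$

Since $W\ge\tilde g$ on the far states, Lemmas 4.5 and 4.6 yield

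$$\begin{aligned}\beta\sum_{y>z}\tilde g(y)\nu(y)\le{}&\frac{16}5v_++\beta\,\nu((z,r])\,W(\theta_*,z)\\&+E\,W(\theta_*,Y_*\wedge z)+\int_0^{\theta_*}p_{T-\theta}(0)\,w(\theta)\,d\theta.\end{aligned} \tag{4.9}$$

Consider the second line. From a state $y\le z$ the chain must pass through $z$ before collecting any reward, so $W(\theta,y)\le W(\theta,z)$. It follows that $W(\theta,y\wedge z)$ also satisfies the first inequality in (4.6), and it is non-decreasing in $\theta$ at the absorbing states. Dynkin's formula gives

$$E\,W(\theta_*,Y_*\wedge z)\le\int_{\theta_*}^Tp_{T-\theta}(0)\,w(\theta)\,d\theta.$$

The second line of (4.9) is therefore at most $v_+$.

For the remaining term, note that $G_{T-\theta_*}(z)\ge(1-\beta)G_T(z)$. Lemmas 4.2 and 4.1(c) give

$$\nu((z,r])\le\frac{eM_z(T)}z\le\frac{e^{5/4}M_z(T-\theta_*)}z.$$

An excursion that reaches $z$ with at least $\theta_*$ units of time left can earn $W(\theta_*,z)$. Hence $w(\theta)\ge C_z(\theta-\theta_*)W(\theta_*,z)/z$, and (4.6) gives

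$$v_+\ge\frac{M_z(T-\theta_*)\,W(\theta_*,z)}z.$$

Thus $\nu((z,r])\,W(\theta_*,z)\le e^{5/4}v_+$. Dividing (4.9) by $\beta$ yields the constant

$$\frac{21}{5\beta}+e^{5/4}<19+3.5.\qquad\square$$

### 4.4 The Duality Theorem

**Theorem 4.8 (Duality up to a Universal Factor)** *Let $X$ be a regular, conservative, time-homogeneous diffusion on $I$ with natural boundaries. Let $\alpha\ge0$ and let $g:I\to[0,\infty)$ be Borel. Then, for all $T>0$ and $x\in I$,*

$$V(T,x)\le V_{eu}(T,x)\le V_{cx}(T,x)\le39\,V(T,x).$$

*Proof.* By Theorem 2.1 and Proposition 2.2, it suffices to prove the last inequality for a chain whose reward vanishes at $l$ and $r$. Let $\nu$ be feasible for (2.4). Apply Propositions 4.4 and 4.7 on both sides of $0$, and then Lemma 4.3:

$$\sum_{\mathcal Y}g\,\nu\le v+\sum_{\mathcal Y}\tilde g\,\nu\le v+37.3\,(v_++v_-)\le38.3\,v.\qquad\square$$

**Corollary 4.9** *Let $X$ and $g$ be as in Theorem 4.8, with $X$ in natural scale and $\alpha=0$.*

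*(a) Let $Z$ be a right-continuous $I$-valued martingale, in any filtration, such that $Z(T)$ has the law of $X(T)$. Then $\sup_{\tau\le T}E\,g(Z(\tau))\le39\,V(T,x)$.*

*(b) Let $\nu$ be a probability measure on $I$ such that $\int f\,d\nu\le E_xf(X(T))$ for every non-negative convex $f$ on $I$. Then there is a randomized stopping time $\tau\le T$ with $P_x(X(\tau)\in\cdot)\ge\nu/39$.*

*Proof.* If $f\ge g$ is convex, Jensen's inequality gives $Eg(Z(\tau))\le Ef(Z(T))=E_xf(X(T))$. Part (a) now follows from Theorem 4.8.

For (b), the set $\mathcal L$ of laws of $X(\tau)$, over randomized stopping times $\tau\le T$, is convex and weakly compact [3]. For every bounded continuous $h\ge0$, Theorem 4.8 with reward $h$ gives

$$\max_{\ell\in\mathcal L}\int h\,d(\ell-\nu/39)\ge0.$$

By the minimax theorem, a single $\ell\in\mathcal L$ satisfies this inequality for all such $h$. $\square$

## 5 Examples

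**Example 5.1 (Sticky Brownian Motion)** Fix $N\ge1$ and $c_0,\dots,c_N\ge0$, and let $\mathcal A=\{-1,0,\dots,N\}$. For $\varepsilon,\eta>0$, let $X$ be the diffusion on $\mathbb R$ with generator $d^2/(dm\,dy)$, where

$$m(dy)=\eta\,dy+\varepsilon^{-1}\sum_{j\in\mathcal A}\delta_j(dy).$$

Its boundaries are natural. Put $b_n=n-\frac12$ and take

$$\alpha=0,\qquad x=b_0,\qquad g=\sum_{n=0}^Nc_n\varepsilon^{-n}1_{\{b_n\}}.$$

The process rests at the integers and passes quickly through the points carrying a reward. Define

$$u_N=0,\qquad u_n(\theta)=\int_0^\theta\max\{c_{n+1},u_{n+1}(s)\}\,ds,\quad 0\le n<N. \tag{5.1}$$

**Proposition 5.2** *In Example 5.1, for every $T>0$,*

$$\limsup_{\varepsilon\to0}\ \sup_{\eta>0}V(T,x)\le\max\{c_0,u_0(T)\}, \tag{5.2}$$

$$\liminf_{\varepsilon\to0}\ \liminf_{\eta\to0}V_{eu}(T,x)\ge\sum_{n=0}^N\frac{c_nT^n}{n!}. \tag{5.3}$$

*The corresponding bounds also hold for the integrals of $V$ and $V_{eu}$ against $e^{-T}dT$.*

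*Proof.* For $j\in\mathcal A$, let $u_j^\varepsilon$ solve

$$(u_j^\varepsilon)'=k_{j+1}+\varepsilon k_j,\qquad u_j^\varepsilon(0)=0,$$

where $k_n=\max\{c_n,u_n^\varepsilon+\varepsilon u_{n-1}^\varepsilon\}$ for $0\le n\le N$ and $k_{-1}=k_{N+1}=0$. Let $U(\theta,\cdot)$ interpolate linearly the values

$$U(\theta,j)=2\varepsilon^{-j}u_j^\varepsilon(\theta),\qquad U(\theta,b_n)=\varepsilon^{-n}k_n(\theta),$$

and let it be constant on each side of $[-1,N]$.

Then $U\ge g$, $U$ is non-decreasing in $\theta$, and $U$ is concave between consecutive integers. At $j\in\mathcal A$ the jump of its slope is at most

$$2\varepsilon^{-j-1}(k_{j+1}+\varepsilon k_j)=m(\{j\})\,\partial_\theta U(\theta,j).$$

By the Itô–Tanaka formula, $U(T-t,X(t))$ is a supermartingale. Hence $V(T,x)\le k_0(T)$, and letting $\varepsilon\to0$ proves (5.2). The differential system is dominated by an affine system whose matrix is nilpotent at $\varepsilon=0$. So $k_0(T)=O(e^{T/2})$ uniformly for small $\varepsilon$, and the integrated bound follows by dominated convergence.

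We turn to (5.3). Realize all the processes as time changes of one Brownian motion. As $\eta\to0$, the hitting times and occupation times of the points of $\mathcal A$ converge to those of a walk $Z$ on $\mathcal A$. This walk jumps to each neighbour at rate $\varepsilon$. For $X(0)=x$ it starts at $-1$ or $0$ with equal probability. Let $\pi_j(t)$ be the probability that it hits $j$ before time $t$. Then

$$\pi_{-1}(T)\ge\frac12,\qquad\pi_j(T)\ge(1-O(\varepsilon))\frac{(\varepsilon T)^j}{2\,j!},\quad j\ge0.$$

Fix $\delta\in(0,1)$. Put $\nu_n=(1-\delta)(\varepsilon T)^n/n!$ for $0\le n\le N$, and $\nu_{-1}=\nu_{N+1}=0$. For every sufficiently small $\varepsilon$ we can choose $\theta\in(0,T)$ and $\kappa>0$ such that

$$\frac{\nu_j+\nu_{j+1}}2+2\varepsilon\theta\sum_n\nu_n+2\kappa\le e^{-4\varepsilon T}\pi_j(T-\theta),\qquad j\in\mathcal A. \tag{5.4}$$

From $b_n$, the first point of $\mathcal A$ visited is $n-1$ or $n$, with equal probability. A second point is visited by time $\theta$ with probability at most $2\varepsilon\theta$.

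By reversibility, $P_j(X(t)=j)$ is non-increasing in $t$. For $t\le T$ it is therefore at least its average over $[T,2T]$, and the limit of this average as $\eta\to0$ is at least $e^{-4\varepsilon T}$. Thus (5.4) implies, for small $\eta$,

$$\sum_n\nu_nP_{b_n}(X(\theta-s)=j)+\kappa\le P_x(X(T-s)=j),\qquad0\le s<\theta,\ j\in\mathcal A. \tag{5.5}$$

Let $p_t(\cdot,\cdot)$ be the symmetric transition density with respect to $m$, so that $p_t(j,y)=\varepsilon P_y(X(t)=j)$ for $j\in\mathcal A$. Let $p^0_t$ be the density of the process killed at the hitting time $\tau$ of $\mathcal A$. Start the process at any $y$, apply the strong Markov property at $\tau$ and use (5.5). This gives

$$p_T(y,x)-\sum_n\nu_np_\theta(y,b_n)\ge\varepsilon\kappa\,P_y(\tau<\theta)-\sum_n\nu_np_\theta^0(y,b_n).$$

The last sum vanishes outside $(-1,N)$. On that interval it tends to $0$ uniformly as $\eta\to0$, while $P_y(\tau<\theta)\to1$ uniformly. For small $\eta$ the left-hand side is therefore non-negative for all $y$.

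Consequently every $f$ feasible for (1.2) satisfies

$$S_Tf(x)\ge\sum_n\nu_nS_\theta f(b_n)\ge\sum_n\nu_ng(b_n)=(1-\delta)\sum_n\frac{c_nT^n}{n!}.$$

This proves (5.3), and Fatou's lemma gives its integrated form. $\square$

The recursion (5.1) belongs to the *last-arrival game*. An adversary picks $n\in\{1,\dots,N\}$, and $n$ items arrive at independent uniform times in $[0,1]$. A selector who does not know $n$ tries to accept the last item when it arrives. Wästlund [20, Sections 3 and 4.3] shows that the adversary has a distribution $(a_1,\dots,a_N)$ holding every strategy to a success probability of at most $\vartheta_N$, where $\vartheta_N$ decreases to a limit $\vartheta<0.35292$.

**Theorem 5.3** *Consider the class of problems in Theorem 4.8.*

*(a) If $V_{eu}\le CV$ throughout this class, then $C\ge1+1/\vartheta>3.83$.*

*(b) The constant $e$ in (1.5) cannot be lowered, even if $V_{cx}$ is replaced by $V_{eu}$.*

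*Proof.* For (a), take $T=1$ and $c_n=n!\,a_n$ for $n\ge1$. Consider the strategy that accepts the $n$th item, arriving at time $t$, when $c_n\ge u_n(1-t)$. Its success probability is

$$\sum_{n=1}^Nc_n\operatorname{vol}\{0<t_1<\dots<t_n<1:\ \text{item }n\text{ is the first one accepted}\}.$$

Iterating (5.1) shows that this equals $u_0(1)$. Hence $0<u_0(1)\le\vartheta_N$. Choose $c_0=u_0(1)$. Proposition 5.2 gives

$$C\ge\frac{c_0+1}{c_0}\ge1+\frac1{\vartheta_N}.$$

Now let $N\to\infty$.

For (b), we may rescale time so that $\lambda=1$. Take $c_0=0$ and $c_1=\dots=c_N=1$. The integral of the right-hand side of (5.3) against $e^{-T}dT$ is $N$. Put

$$I_n=\int_0^\infty e^{-\theta}u_n(\theta)\,d\theta=\int_0^\infty e^{-\theta}\max\{1,u_{n+1}(\theta)\}\,d\theta.$$

Then $I_{N-1}=1$. For $n<N-1$ we have $u_{n+1}(\theta)\ge\theta$, so

$$I_n\le I_{n+1}+\int_0^1(1-\theta)e^{-\theta}\,d\theta=I_{n+1}+\frac1e.$$

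By Proposition 5.2, any valid constant is at least $N/(1+(N-1)/e)$, which tends to $e$. $\square$

**Example 5.4 (Planar Brownian Motion)** This is a finite-horizon version of the example in [16]. Let $X$ be Brownian motion in $\mathbb R^2$, let $\alpha=0$ and $x\ne0$, and let $g$ be the indicator of the disc of radius $\rho$ about the origin.

The Gaussian density from $x$ at time $T$ is everywhere at least $\frac12e^{-|x|^2/T}$ times the density from $0$ at time $T/2$. Every feasible $f$ has $S_{T/2}f(0)\ge1$, so

$$V_{eu}(T,x)\ge\tfrac12e^{-|x|^2/T}.$$

Since points are polar, $V(T,x)\to0$ as $\rho\to0$. Thus Theorem 4.8 fails in two dimensions, whatever the constant.

## 6 Concluding Remarks

For the diffusions and rewards considered here, harmonic majorants determine the finite-horizon value up to a universal factor. The same is true of the simpler program (1.3). In natural scale and without discounting, that program uses only the reward and the law of $X(T)$, so these two objects already determine the order of magnitude of the optimal stopping value.

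The constant $e$ for an exponentially averaged horizon is exact. At a fixed horizon we have shown only that the best constant lies between $1+1/\vartheta$ and 39, and we do not know whether the lower end is the true value. The lower bounds use sticky diffusions and rewards concentrated on finitely many points. They leave open the best constant within the Black–Scholes model, and they do not decide whether the gap vanishes for a particular reward such as the put.

## References

[1] S. Ankirchner, D. Hobson and P. Strack, Finite, integrable and bounded time embeddings for diffusions, *Bernoulli,* **21** (2015), 1067-1088.

[2] R.E. Barlow, A.W. Marshall and F. Proschan, Properties of probability distributions with monotone hazard rate, *Ann. Math. Statist.,* **34** (1963), 375-389.

[3] J.R. Baxter and R.V. Chacon, Compactness of stopping times, *Z. Wahrsch. Verw. Gebiete,* **40** (1977), 169-181.

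[4] M. Beibel and H.R. Lerche, A note on optimal stopping of regular diffusions under random discounting, *Theory Probab. Appl.,* **45** (2001), 547-557.

[5] S. Christensen, A method for pricing American options using semi-infinite linear programming, *Math. Finance,* **24** (2014), 156-172.

[6] S. Christensen, J. Kallsen and M. Lenga, Are American options European after all?, arXiv:2002.05571.

[7] A.M.G. Cox and J. Wang, Root's barrier: construction, optimality and applications to variance options, *Ann. Appl. Probab.,* **23** (2013), 859-894.

[8] S. Dayanik and I. Karatzas, On the optimal stopping problem for one-dimensional diffusions, *Stochastic Process. Appl.,* **107** (2003), 173-212.

[9] K. Helmes and R.H. Stockbridge, Construction of the value function and optimal rules in optimal stopping of one-dimensional diffusions, *Adv. in Appl. Probab.,* **42** (2010), 158-182.

[10] D. Hobson and A. Neuberger, On the value of being American, arXiv:1604.02269.

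[11] K. Itô and H.P. McKean, Jr., *Diffusion Processes and their Sample Paths,* Springer-Verlag, New York (1974).

[12] B. Jourdain and C. Martini, American prices embedded in European prices, *Ann. Inst. H. Poincaré Anal. Non Linéaire,* **18** (2001), 1-17.

[13] S. Karlin and J. McGregor, Coincidence properties of birth and death processes, *Pacific J. Math.,* **9** (1959), 1109-1140.

[14] J. Keilson, Log-concavity and log-convexity in passage time densities of diffusion and birth-death processes, *J. Appl. Probab.,* **8** (1971), 391-398.

[15] S. Kotani, On a condition that one-dimensional diffusion processes are martingales, *Lecture Notes in Mathematics,* **1874** (2006), 149-156.

[16] J. Moriarty, Iterated harmonic envelopes for multidimensional optimal stopping, arXiv:2505.09725.

[17] E. Samuel-Cahn, Comparison of threshold stop rules and maximum for independent nonnegative random variables, *Ann. Probab.,* **12** (1984), 1213-1216.

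[18] C. Stone, Limit theorems for random walks, birth and death processes, and diffusion processes, *Illinois J. Math.,* **7** (1963), 638-660.

[19] M. Urusov and M. Zervos, Necessary and sufficient conditions for the $r$-excessive local martingales to be martingales, *Electron. Commun. Probab.,* **22** (2017).

[20] J. Wästlund, When only the last one will do, arXiv:1104.3049.
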